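# A Short Proof of Jones's Error Formula for the Gaussian Discriminant

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For two equally likely Gaussian classes, Jones showed that the error probability differs by o(1) from a normal tail determined by the divergence, provided the eigenvalues of one covariance relative to the other tend uniformly to 1. We prove this, for arbitrary dimensions and means, from one Fourier identity and one Gaussian integral, with no central limit theorem, subsequences or cases. The same method gives an explicit error bound that does not depend on the dimension.

## I. INTRODUCTION

Suppose an observation in $\mathbb R^n$ is to be assigned to one of two equally likely Gaussian classes with nonsingular covariances $\Sigma_1,\Sigma_2$. After an affine change of coordinates the class densities are $p_1=N(D,I)$ and $p_2=N(0,\Lambda)$. Here $D=(d_1,\dots,d_n)$, and the diagonal entries $\lambda_k>0$ of $\Lambda$ are the eigenvalues of $\Sigma_1^{-1}\Sigma_2$. The optimal rule uses the sign of the discriminant

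$$h(x)=\ln\frac{p_2(x)}{p_1(x)}=\frac12\sum_{k=1}^n\left[(x_k-d_k)^2-\frac{x_k^2}{\lambda_k}-\ln\lambda_k\right],$$

and its error probability is $P=\frac12\int\min(p_1,p_2)$. The divergence is the difference of the class means of $h$:

$$J=E_2(h)-E_1(h)=\sum_{k=1}^n\left[\frac{1+\lambda_k}{2\lambda_k}\,d_k^2+\frac{(\lambda_k-1)^2}{2\lambda_k}\right].\tag{1}$$

Jones [1] proved that when all the $\lambda_k$ are near 1,

$$P\approx Q\!\left(\tfrac12\sqrt J\right),\qquad\text{where}\quad Q(z)=\frac1{\sqrt{2\pi}}\int_z^\infty e^{-x^2/2}\,dx .\tag{2}$$

(The lower limit of integration is garbled in our copy of [1]. The case $\Lambda=I$, where (2) is exact, shows that it must be $\frac12\sqrt J$.) As Jones points out, the quadratic part of $h$ cannot be discarded, because $n$ may grow. For example, if $D=0$ and $\lambda_k=1+n^{-1/2}$, then $h$ has no linear part, yet $J\to\frac12$.

The proof in [1] passes to subsequences and treats three cases: $J\to0$, unbounded mean separation, and the remainder. In the last it sorts the coordinates, splits $h$ into two blocks, and applies a central limit theorem for arrays. Later analyses of quadratic classifiers, such as [2] and [3], also establish asymptotic normality of the discriminant, under their own model assumptions. The recent formula of [4] covers all product distributions, but determines $1-2P$ only up to a constant factor.

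We do not determine the limiting law of $h$. In II we write $P$ as an average of the integrals $\int p_1^sp_2^{1-s}$ over the line $\operatorname{Re}s=\frac12$, with a weight that is the same for every problem. In III we show that a small *relative* error in the exponent of such an integral gives a small *absolute* error in its value, whatever the size of $J$. This is what removes the cases, and dominated convergence then finishes the proof. Section IV, which the theorem does not need, gives a rate.

The ingredients are known. The identity in II is the one behind Lewis's option pricing formula [5] and the feature map of Vedaldi and Zisserman for the kernel $\min(a,b)$ [6]. For real $s$, formula (5) below is the usual expression for the Chernoff distance [7]. Fukunaga and Krile [8] computed Gaussian error probabilities from the characteristic function of $h$. Comparing decision problems through the integrals $\int p_1^sp_2^{1-s}$ is Le Cam's method of Hellinger transforms [9]. Our contribution is to combine these into a direct proof of (2). No result from these references is assumed.

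## II. THE ERROR PROBABILITY FOR ARBITRARY CLASS DENSITIES

In this section $p_1,p_2$ are any two positive probability densities, $h=\ln(p_2/p_1)$ and $P=\frac12\int\min(p_1,p_2)$. For real $t$ put

$$s=\tfrac12+it,\qquad w=s(1-s)=t^2+\tfrac14,\qquad H(t)=\int p_1^s\,p_2^{1-s}=\int\sqrt{p_1p_2}\;e^{-ith}.$$

Note that $w$ is real and positive, and that $|H(t)|\le\int\sqrt{p_1p_2}\le1$.

The characteristic function of the Cauchy distribution gives

$$e^{-|y|/2}=\frac1{2\pi}\int_{-\infty}^\infty e^{-ity}\,\frac{dt}{w}\qquad(y\in\mathbb R).$$

Since $\min(p_1,p_2)=\sqrt{p_1p_2}\;e^{-|h|/2}$, Fubini's theorem yields

$$P=\frac1{4\pi}\int_{-\infty}^\infty H(t)\,\frac{dt}{w}.\tag{3}$$

## III. THE ASYMPTOTIC FORMULA FOR GAUSSIAN CLASSES

**Theorem** (Jones). *For $m=1,2,\dots$, consider equally likely classes $N(D_m,I)$ and $N(0,\Lambda_m)$ in $\mathbb R^{n_m}$, with error probability $P_m$ and divergence $J_m$. If the eigenvalues of $\Lambda_m$ satisfy $\varepsilon_m=\max_k|\lambda_{m,k}-1|\to0$, then*

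$$\left|P_m-Q\!\left(\tfrac12\sqrt{J_m}\right)\right|\to0 .$$

**Proof.** We drop the index $m$, and first compute $H$. In one coordinate, with $u=1+s(\lambda-1)$,

$$s(x-d)^2+(1-s)\frac{x^2}{\lambda}=\frac u\lambda\Big(x-\frac{s\lambda d}{u}\Big)^2+\frac{wd^2}{u}.\tag{4}$$

As $\operatorname{Re}u=(1+\lambda)/2>0$, the Gaussian integral shows that this coordinate contributes the factor $\lambda^{s/2}u^{-1/2}e^{-wd^2/(2u)}$ to $H$, with principal branches. Hence

$$H(t)=e^{-wA/2},\qquad A=A(t)=\sum_k\left[\frac{d_k^2}{u_k}+\frac{\ln u_k-s\ln\lambda_k}{w}\right].\tag{5}$$

In particular, the pair $N(\sqrt J,1)$, $N(0,1)$, whose error probability is $Q(\frac12\sqrt J)$, has $A=J$. Applying (3) to both problems and subtracting, we get

$$P-Q\!\left(\tfrac12\sqrt J\right)=\frac1{4\pi}\int_{-\infty}^\infty\left(e^{-wA/2}-e^{-wJ/2}\right)\frac{dt}{w}.\tag{6}$$

The difference in parentheses has modulus at most 2, and $1/w$ is integrable. By dominated convergence, it suffices to show that this difference tends to 0 for each fixed $t$.

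Fix $t$, and put $\delta_k=\lambda_k-1$. As $\varepsilon\to0$, Taylor's formula gives

$$\frac1{u_k}=1+O(\varepsilon),\qquad \ln(1+s\delta_k)-s\ln(1+\delta_k)=\tfrac12w\,\delta_k^2\,\big(1+O(\varepsilon)\big),$$

with constants depending only on $t$. So the $k$th terms of $A$ in (5) and of $J$ in (1) both have the form $(d_k^2+\frac12\delta_k^2)(1+O(\varepsilon))$. The numbers $d_k^2+\frac12\delta_k^2$ are nonnegative, so summing gives

$$A=(1+\eta)J,\qquad\eta=O(\varepsilon),\tag{7}$$

where we take $\eta=0$ if $J=0$. Finally, for every $y\ge0$ and every complex $\eta$ with $|\eta|\le\frac12$,

$$\left|e^{-(1+\eta)y}-e^{-y}\right|=\left|\eta y\int_0^1e^{-(1+r\eta)y}\,dr\right|\le|\eta|\,y\,e^{-y/2}\le|\eta| .\tag{8}$$

Taking $y=wJ/2$ shows that the difference in (6) is $O(\varepsilon)$ for this $t$. ∎

Jones also observes that $J$ may be replaced by $8B$, where $B=-\ln\int\sqrt{p_1p_2}$ is the Bhattacharyya distance. The proof above covers this too. By (5), $8B=A(0)$, so (7) gives $A(t)=(1+O(\varepsilon))\,8B$ for each fixed $t$. The argument then applies with $8B$ in place of $J$.

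## IV. A BOUND ON THE APPROXIMATION ERROR

Replacing Taylor's formula by an exact expression makes the theorem quantitative.

**Proposition.** *For any two equally likely Gaussian classes with nonsingular covariances,*

$$\left|P-Q\!\left(\tfrac12\sqrt J\right)\right|\le3\kappa,\qquad\text{where}\quad\kappa=\max_k\frac{|\lambda_k-1|}{\lambda_k+1}.$$

**Proof.** Both $P$ and $Q(\frac12\sqrt J)$ lie in $[0,\frac12]$, and they agree when $\kappa=0$. So we may assume $0<\kappa<\frac16$, and then $J>0$.

Put $u(v)=1+s(v-1)$ and $g(v)=(1+v)/(2v)$. Differentiation in $\lambda_k$ verifies that

$$A=\sum_k\left[\frac{d_k^2}{u(\lambda_k)}+\int_1^{\lambda_k}\frac1{u(v)}\,\frac{v-1}{v}\,dv\right],\qquad J=\sum_k\left[d_k^2\,g(\lambda_k)+\int_1^{\lambda_k}g(v)\,\frac{v-1}{v}\,dv\right].$$

Thus $A$ and $J$ are the integrals of $1/u$ and $g$ against the same nonnegative measure. (If $\lambda_k<1$, both the orientation and the sign of $v-1$ reverse.) On the support of this measure, $\theta=(v-1)/(v+1)$ satisfies $|\theta|\le\kappa$, and

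$$\left|1-\frac1{ug}\right|=\left|1-\frac{1-\theta^2}{1+2it\theta}\right|=|\theta|\,\frac{|\theta+2it|}{|1+2it\theta|}\le2\kappa|s| .$$

Hence $A=(1+\eta)J$ with $|\eta|\le2\kappa|s|$ for every $t$.

Where $|s|\le1/(4\kappa)$, inequality (8) bounds the integrand of (6) in modulus by $\kappa J|s|e^{-wJ/4}$. Since $|s|\le|t|+\frac12$, this range contributes at most

$$\kappa\,e^{-J/16}\int_{-\infty}^\infty J\left(|t|+\tfrac12\right)e^{-Jt^2/4}\,dt=\kappa\,e^{-J/16}\left(4+\sqrt{\pi J}\right)\le\kappa\left(4+\sqrt{8\pi/e}\right)<8\kappa .$$

Elsewhere $|t|>\frac1{4\kappa}-\frac12>\frac1{6\kappa}$, and the integrand has modulus at most $2/t^2$. This range contributes at most $24\kappa$. So (6) is at most $32\kappa/(4\pi)<3\kappa$ in absolute value. ∎

The order $\kappa$ cannot be improved. Take $n=1$, $D=0$ and $\lambda=1+\varepsilon$ with $\varepsilon\downarrow0$, so that $\kappa\sim\varepsilon/2$. The densities cross at $\pm a$, where $a^2=\lambda\ln\lambda/(\lambda-1)\to1$. Therefore

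$$\tfrac12-P=Q(a/\sqrt\lambda)-Q(a)\sim\frac{\varepsilon}{2\sqrt{2\pi e}},\qquad\text{whereas}\qquad\tfrac12-Q\!\left(\tfrac12\sqrt J\right)\sim\frac{\varepsilon}{4\sqrt\pi},$$

and the two constants differ.
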